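# The Measurement Cost of Hybrid-Spline Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hybrid-spline regularization reconstructs a one-dimensional signal as a sum of $Q$ components, each penalized through a different derivative. Its representer theorem bounds the number of knots by the number $M$ of measurements, whatever $Q$. We show that the number of knots that can be *recovered* does depend on $Q$, and we determine how for Fourier samples taken at harmonics of the observation window. For the derivative orders $1,\dots,Q$ and low-pass samples, every choice of weights leaves a dictionary in which most balanced sign patterns on more than $O(1+M/\sqrt Q)$ knots occur in no solution. Conversely, for large $M$, explicit weights give exact noiseless recovery of all hybrid splines whose knots are a constant times $\sqrt Q/M$ apart and away from the edges of the window. For any set of orders and any highest frequency, we give a formula for the recoverable sparsity. It is tight up to absolute constants once its value exceeds a threshold that depends only on the highest order.**

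***Index Terms*—Inverse problems, total variation, hybrid splines, super-resolution, lower bounds.**

## I. Introduction

A signal with several kinds of singularities is rarely sparse in a single dictionary. Debarre, Aziznejad, and Unser [1] address this in the continuous domain by joining several spline dictionaries. Given a set $\mathcal D$ of $Q$ derivative orders, weights $\alpha_n>0$, a linear measurement operator $\boldsymbol\nu$, and data $\mathbf y\in\mathbb R^M$, one solves

$$\min_{\mathbf f=(f_n)_{n\in\mathcal D}}\Big\|\boldsymbol\nu\Big(\sum_n f_n\Big)-\mathbf y\Big\|_2^2+\lambda\mathcal R(\mathbf f),\qquad \mathcal R(\mathbf f)=\sum_{n\in\mathcal D}\alpha_n\|\mathrm D^nf_n\|_{\mathcal M}.\tag{1}$$

Their representer theorem, which extends [2], provides a solution with at most $M$ knots. They prove it for $Q=2$ and observe that the bound is the same for every $Q$, so that additional dictionaries are free as far as the sparsity of the solution is concerned. They leave open which signals are recovered.

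Ideally, recovery would be independent of $Q$ as well: with well-tuned weights, each dictionary would handle a number of knots proportional to $M$, as it does on its own. We show that this is false in general, and we find the best guarantee that can hold for all the dictionaries at once.

### A. Recovery With Unions of Dictionaries

The regularizer in (1) is an infimal convolution in the sense of Chambolle and Lions [3], and a close relative of total generalized variation [4]. The representer theorem has been extended to sums of Banach spaces [5] and to closed curves [6]. For $\mathcal D=\{1,2\}$, Iglesias and Walter [7] have identified the extreme points of the unit ball. For one operator and periodic low-pass data, the solution is known to be unique [8]. These results describe the solutions, but not the number of measurements needed to recover a given signal.

For a single dictionary, this number is well understood. Candès and Fernandez-Granda [9] recover spikes at mutual distance $\Delta$ from $O(1/\Delta)$ low frequencies, and similar results hold for splines [9], [10]. Some separation is necessary for signed amplitudes [11].

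For several continuous dictionaries, the closest work is that of Li and Chi [12]. They separate two spike trains with random signs from a nearly optimal number of samples, provided that the point-spread functions have random phases. For randomly rotated dictionaries in finite dimension, McCoy and Tropp [13] show that the required number of measurements is essentially the sum of the complexities of the components. In their setting, a dictionary that the signal does not use costs nothing. Spline dictionaries have no such incoherence, since their atoms are derivatives of one another. Batenkov and Diab [14] treat Dirac impulses together with their derivatives, but study minimax noise amplification rather than a convex program. We know of no earlier result on how recovery by (1) depends on the number of operators.

### B. Capacity of Hybrid-Spline Dictionaries

We call *capacity* of a dictionary the largest number of knots on which at least half of the balanced sign patterns can occur in a solution (Definition 1). Consider $M$ Fourier samples at integer frequencies no larger than $\Omega$, and let

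$$\kappa=\min_{\emptyset\ne\mathcal A\subset\mathcal D}\left(\frac{M}{|\mathcal A|}+\frac{\Omega}{\operatorname{gap}(\mathcal A)}\right),\tag{2}$$

where $\operatorname{gap}(\mathcal A)$ is the smallest distance between two elements of $\mathcal A$, and is infinite for a singleton. We prove two matching statements.

- For all frequencies and all weights, some dictionary has capacity $O(1+\kappa)$.
- If $\kappa$ is large enough in terms of $\max\mathcal D$, then suitable frequencies and explicit weights give every dictionary a capacity of at least a constant times $\kappa$. They recover, from noiseless data, all hybrid splines with knots separated by a constant times $1/\kappa$ and away from the edges.

For $\mathcal D=\{1,\dots,Q\}$, the quantity $\kappa$ is of order $\min(M,\sqrt{M\Omega/Q})$. The reason is that the weights divide the frequency axis among the dictionaries before any signal is observed. A dictionary cannot borrow the share of another, even if the signal makes no use of the latter.

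### C. Outline

Section II defines the capacity. Section III gives the lower bound on the number of measurements, and Section IV the recovery guarantee. We combine them in Section V and work out special cases in Section VI. The proofs are in the Appendix.

## II. Continuous-Domain Inverse Problem

### A. Definitions and Notations

The set $\mathcal D$ consists of positive integers, and $N=\max\mathcal D$. In (1), $f_n$ ranges over the functions on $\mathbb R$ whose *innovation* $\mathrm D^nf_n$ is a finite measure, and $\|\cdot\|_{\mathcal M}$ is the total-variation norm. For $\lambda=0$, Problem (1) means the minimization of $\mathcal R$ subject to $\boldsymbol\nu(\sum_nf_n)=\mathbf y$. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants.

Let $\rho_n(x)=x_+^{n-1}/(n-1)!$. A *hybrid spline* is a function

$$s=p+\sum_{l=1}^Ka_l\,\rho_{n_l}(\cdot-x_l),\tag{3}$$

where $p$ is a polynomial of degree less than $N$, $a_l\neq0$, and the pairs $(x_l,n_l)\in\mathbb R\times\mathcal D$ are distinct. Its component $s_n$ collects the terms of order $n_l=n$, and $p$ is assigned to $s_N$.

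We rescale the observation window to $[0,2\pi]$. A *Fourier operator* consists of the functionals of [1, (38)] at harmonic frequencies:

$$\nu_m(f)=\int_0^{2\pi}\cos(\omega_mx+\phi_m)f(x)\,\mathrm dx,\qquad\omega_m\in\{0,1,\dots,\Omega\}.\tag{4}$$

We denote by $\Lambda$ the set of its positive frequencies. The *low-pass operator* measures the mean and all cosines and sines up to $\Omega$, so that $M=2\Omega+1$. Our lower bound also covers the *uniform point samples* $\nu_m(f)=f(2\pi(m-1)/M)$, where $f$ is taken to be right-continuous.

*Definition 1 (Capacity):* Fix $\boldsymbol\nu$ and the weights. A pattern $\boldsymbol\epsilon\in\{\pm1\}^K$ on distinct points $x_1,\dots,x_K$ is *attainable in order $n$* if, for some $\mathbf y$ and some $\lambda\ge0$, Problem (1) has a solution $\mathbf s$ such that $\mathrm D^ns_n$ has an atom of sign $\epsilon_l$ at each $x_l$. The pattern is *balanced* if $\sum_l\epsilon_l=0$. The *capacity* $K_n$ is the supremum of the even $K$ for which there are $K$ points on which at least half of the balanced patterns are attainable in order $n$. It is zero if there is no such $K$.

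This definition asks for very little. The locations may be the most favorable ones, the amplitudes and $\lambda$ may depend on the pattern, and spurious knots are allowed. An upper bound on $K_n$ is correspondingly strong.

### B. Dual Certificates

The following optimality conditions are of a standard type [7], [11].

*Proposition 1:* Let $\mathbf s$ solve (1) for either type of measurements. There is a functional $q\in\operatorname{span}\{\nu_m\}$ that annihilates the polynomials of degree less than $N$, and such that the functions $\eta_n(x)=\langle q,\rho_n(\cdot-x)\rangle$, $n\in\mathcal D$, have the following properties:

1) $\eta_n$ vanishes outside $[0,2\pi]$, and $(-\mathrm D)^n\eta_n=q$;
2) $|\eta_n|\le\alpha_n$, and $\eta_n(x)=\epsilon\alpha_n$ if $\mathrm D^ns_n$ has an atom of sign $\epsilon$ at $x$.

Moreover, for a Fourier operator, each $\mathrm D^ns_n$ is a finite sum of Dirac impulses located in $(0,2\pi)$.

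The proof is given in Appendix A. The knots, orders, and amplitudes in (3) can be read from $\mathrm D^Ns=\sum_la_l\delta^{(N-n_l)}(\cdot-x_l)$. With Fourier data, a solution whose sum equals $s$ on the window therefore has the same innovations as $s$ inside it. Our negative results for Fourier data thus apply even if, as in [1], one only wants the sum of the components.

## III. Lower Bound on the Number of Measurements

At frequency $k$, an atom of order $n$ and unit cost has magnitude $w_n(k)=k^{-n}/\alpha_n$. For $n<n'$, the curves $w_n$ and $w_{n'}$ cross at $\gamma_{n,n'}=(\alpha_n/\alpha_{n'})^{1/(n'-n)}$. Given $\mathcal A\subset\mathcal D$, we define the *band* of $n\in\mathcal A$ as

$$I_n=[\gamma_n^-,\gamma_n^+),\qquad\gamma_n^-=\max_{n'\in\mathcal A,\ n'>n}\gamma_{n,n'},\qquad\gamma_n^+=\min_{n'\in\mathcal A,\ n'<n}\gamma_{n',n},\tag{5}$$

with $\max\emptyset=0$ and $\min\emptyset=\infty$. A band may be empty. The bands are pairwise disjoint, because $\gamma_{n,n'}$ separates $I_n$ from $I_{n'}$.

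For $g\ge1$, let $\Gamma_g$ be the largest number of elements of $\Lambda$ in an interval of the form $[t,\mathrm e^{1/g}t]$. If $k$ is the largest of these elements, they all lie in $[k-k/g,k]$, so that

$$\Gamma_g\le1+\Omega/g.\tag{6}$$

*Theorem 1 (The dictionaries share the measurements):* Let $\boldsymbol\nu$ be a Fourier operator, let $\emptyset\ne\mathcal A\subset\mathcal D$, and let $g$ be a real number with $1\le g\le\operatorname{gap}(\mathcal A)$. For all weights, all $n\in\mathcal A$, and any even number $K\ge2$ of distinct points, the fraction of balanced patterns that are attainable in order $n$ is at most

$$\frac{6|\Lambda\cap I_n|+14\Gamma_g}{K-1}.\tag{7}$$

Consequently,

$$\sum_{n\in\mathcal A}K_n\le12M+|\mathcal A|(1+28\Gamma_g).\tag{8}$$

For uniform point samples and $1\notin\mathcal A$, both bounds hold after multiplication by $7$, with $\Lambda=\{1,\dots,\lfloor M/2\rfloor\}$.

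The proof is given in Appendix B. We add two comments.

- Inequality (8) is not a count of the parameters of one signal. Each $K_n$ is tested on its own signals, which may use only the dictionary of order $n$. The capacities must nevertheless fit within a common budget.
- For Fourier operators, small errors on the knots do not help. If Definition 1 only requires an atom of the right sign within distance $1/\Omega$ of each $x_l$, then (7) holds after multiplication by $4$.

## IV. Exact Recovery

### A. Choice of the Weights

Let $J\le g\le N$ be positive integers such that $\mathcal D$ is covered by $J$ closed intervals of length $g$. Given a separation $\Delta$, set $B=\theta^{-2}/\Delta$, where $\theta$ is a small absolute constant that is fixed in Appendix C.

We assign a carrier frequency $\Omega_n$ to each order. Starting from $u_N=0$, and for consecutive elements $n<n'$ of $\mathcal D$, let

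$$u_n=u_{n'}+\min\Big(1,\frac{n'-n}{g}\Big),\qquad\text{and set}\quad\Omega_n=\frac{gB}{\theta}\,\mathrm e^{u_n/g}\quad(n\in\mathcal D).\tag{9}$$

The weights place each crossing frequency at the geometric mean of two consecutive carriers:

$$\alpha_N=B^{-N},\qquad\alpha_n=\alpha_{n'}\,(\Omega_n\Omega_{n'})^{(n'-n)/2}.\tag{10}$$

Finally, let $\Lambda_0$ be the set of integers in $[\min_n\Omega_n-B,\ \max_n\Omega_n+B]$.

### B. Recovery Guarantee

*Theorem 2 (Exact recovery):* There are an absolute constant $C_0$ and a constant $A=A(N)$ such that the following holds for $0<\Delta\le\pi/A$. The set $\Lambda_0$ satisfies

$$2|\Lambda_0|+1\le C_0J/\Delta,\qquad\max\Lambda_0\le C_0\,g/\Delta.\tag{11}$$

Let $\boldsymbol\nu$ be a Fourier operator that measures the mean, as well as the cosine and sine at each frequency of $\Lambda_0$. Let $s$ be any hybrid spline (3) such that

$$x_l\in[A\Delta,\,2\pi-A\Delta],\qquad|x_l-x_{l'}|\ge\Delta\quad(l\ne l').\tag{12}$$

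Then the components of $s$ solve (1) with $\lambda=0$, $\mathbf y=\boldsymbol\nu(s)$, and the weights (10). Every solution has the same innovations and the same sum.

The proof is given in Appendix C.

- The same weights work for all signs, amplitudes, and assignments of orders to the knots.
- The margin $A\Delta$ vanishes with $\Delta$. Some margin is unavoidable, already for $\mathcal D=\{1,2\}$ [7, Theorem 1].
- For the two-operator problem of [1], we may take $J=g=2$. Then $O(1/\Delta)$ low-pass samples suffice, with a constant that is independent of the two orders.

## V. Capacity Law

Since at most $2\Omega+1$ of the functionals (4) are linearly independent, we assume that $M\le2\Omega+1$.

*Theorem 3 (Capacity law):* Let $\Omega\ge1$ and $1\le M\le2\Omega+1$, and define $\kappa$ by (2). Consider the Fourier operators with at most $M$ measurements and frequencies at most $\Omega$.

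1) For every such operator and all weights, $\min_nK_n\le28\kappa+29$.
2) If $\kappa\ge\kappa_0(N):=18C_0A(N)/\pi$, then one such operator and one choice of weights recover, as in Theorem 2, all hybrid splines that satisfy (12) with $\Delta=9C_0/\kappa$. For this choice, $\min_nK_n\ge\pi\kappa/(18C_0)$. If $M=2\Omega+1$, the low-pass operator can be used.

The proof is given in Appendix D.

## VI. Applications

### A. Low-Pass Sampling

Define

$$\chi=\max_{\emptyset\neq\mathcal A\subset\mathcal D}\min\big(|\mathcal A|,\operatorname{gap}(\mathcal A)\big).$$

In words, $\chi$ is the largest integer such that $\chi$ of the orders are pairwise at least $\chi$ apart. For $M=2\Omega+1$, we have that $M/(3\chi)\le\kappa\le2M/\chi$. For $M$ large in terms of $N$, the best weights thus give

$$\min_nK_n\asymp M/\chi.$$

The loss factor is $\chi\asymp\sqrt Q$ for $\mathcal D=\{1,\dots,Q\}$, and $\chi=Q$ for $\mathcal D=\{Q,2Q,\dots,Q^2\}$.

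This loss is caused by joining the dictionaries. For large $M$, take an even number $K\asymp M$ of equispaced knots in $[\pi/2,3\pi/2]$, with $K/M$ small enough. By Theorem 2 with $\mathcal D=\{n\}$, each dictionary on its own recovers every sign pattern on these knots. In the union, whatever the weights, (7) shows that some dictionary attains only a fraction $O(1/\chi)$ of the balanced patterns.

### B. Consecutive Orders

Let $\mathcal D=\{1,\dots,Q\}$. If $|\mathcal A|\ge2$, then $|\mathcal A|\operatorname{gap}(\mathcal A)\le2Q$, so that the expression in (2) is at least $\sqrt{2M\Omega/Q}$. Singletons give the value $M$. Conversely, let $g=\lceil\sqrt{Q\Omega/M}\rceil\le3\sqrt{Q\Omega/M}$. The set $\{1,1+g,\dots\}\cap\mathcal D$ gives at most $4\sqrt{M\Omega/Q}$. Hence,

$$\kappa\asymp\min\big(M,\sqrt{M\Omega/Q}\big).$$

For $K$ large in terms of $Q$, a capacity $K$ in all dictionaries is therefore possible exactly when, up to absolute constants, $M\ge K$ and $M\Omega\ge QK^2$. One can keep $M\asymp K$, but only by sampling at frequencies of order $QK$.

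The bound is not due to one exceptional dictionary. Summing (8) over the residue classes modulo $g$ gives

$$\frac1Q\sum_{n=1}^QK_n\le64\sqrt{M\Omega/Q}+29.$$

The weights (10) take the form $\alpha_n\propto\Omega_Q^{-n}\exp\big((Q-n)^2/(2g^2)\big)$, and the quadratic term cannot be dropped. Indeed, for geometric weights $\alpha_n=\gamma^{-n}$, which include equal weights, the band of $n$ in $\mathcal A=\{1,n,Q\}$ is empty for $1<n<Q$. Then (6) and (7) give $K_n\le29+28\Omega/\min(n-1,Q-n)$. With low-pass data, the middle orders lose a factor of order at least $Q$ instead of $\sqrt Q$.

### C. Compressed Sensing and Curve Fitting

Uniform random sampling does not avoid the loss, however large $\Omega$ is. Draw $M$ frequencies independently and uniformly from $\{1,\dots,\Omega\}$, with $\Omega\ge\chi$. Split this range into at most $\chi$ blocks of $\lceil\Omega/\chi\rceil$ consecutive integers, the last one possibly shorter. By Chebyshev's inequality, with probability at least $1-2\chi^2/M$, no block receives more than $3M/\chi$ draws. The frequencies in an interval $[t,\mathrm e^{1/\chi}t]$ belong to at most two blocks, so that $\Gamma_\chi\le6M/\chi$. On this event, (8) gives $\min_nK_n\le1+180M/\chi$ for all weights.

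For curve fitting from uniform point samples and $\chi\ge2$, remove the order $1$, if present, from a set that realizes $\chi$. Theorem 1 then gives $\min_nK_n=O(1+M/\chi)$.

## VII. Conclusion

The sparsity bound of the hybrid representer theorem is independent of the number of operators, but the recoverable sparsity is not. For harmonic Fourier samples, the best capacity common to all dictionaries is given by (2) up to absolute constants, provided that $\kappa\ge\kappa_0(N)$. We have not optimized the constants or the threshold $\kappa_0$. Our positive result concerns noiseless Fourier data. Stability to noise, nonharmonic frequencies, and a matching guarantee for point samples remain open.

## Appendix

### A. Proof of Proposition 1

Let $s=\sum_ns_n$. For any $\lambda\geq0$, a solution $\mathbf s$ minimizes $\mathcal R$ among the tuples with measurements $\boldsymbol\nu(s)$. The function $\mathbf z\mapsto\inf\{\mathcal R(\mathbf f):\boldsymbol\nu(\sum_nf_n)=\mathbf z\}$ is finite and convex on the range of $\boldsymbol\nu$, so it has a subgradient at $\boldsymbol\nu(s)$. This yields $q\in\operatorname{span}\{\nu_m\}$ such that

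$$\Big\langle q,\sum_nf_n-s\Big\rangle\le\mathcal R(\mathbf f)-\mathcal R(\mathbf s)\quad\text{for all }\mathbf f.\tag{13}$$

Adding polynomials of degree less than $N$ to $s_N$ shows that $q$ annihilates them. For $x\notin[0,2\pi]$, the function $\rho_n(\cdot-x)$ coincides with such a polynomial on the window, so that $\eta_n(x)=0$. Differentiation gives $(-\mathrm D)^n\eta_n=q$.

Next, add $t\rho_n(\cdot-x)$ to $s_n$. With $a=\mathrm D^ns_n(\{x\})$, (13) gives $t\eta_n(x)\le\alpha_n(|a+t|-|a|)$ for all real $t$. This is Property 2.

For a Fourier operator, replace $s_n$ by $0$ in (13) and integrate by parts. This gives $\int\eta_n\,\mathrm d(\mathrm D^ns_n)\ge\alpha_n\|\mathrm D^ns_n\|_{\mathcal M}$, so that $\mathrm D^ns_n$ is concentrated on $\{|\eta_n|=\alpha_n\}$. Writing $\hat q(k)=\frac1{2\pi}\langle q,\mathrm e^{-\mathrm jk\cdot}\rangle$, we get from Property 1 that

$$(-\mathrm jk)^n\hat\eta_n(k)=\hat q(k),\qquad k\in\mathbb Z,\tag{14}$$

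where the $\hat\eta_n(k)$ are the Fourier coefficients of $\eta_n$ on $[0,2\pi]$. On this interval, the continuous function $\eta_n$ is therefore a trigonometric polynomial with frequencies in $\pm\Lambda\cup\{0\}$. It vanishes at both ends, so that $\{|\eta_n|=\alpha_n\}$ is a finite subset of $(0,2\pi)$. ∎

### B. Proof of Theorem 1

The certificate $\eta_n$ has both a bounded derivative and a bounded primitive of high order, which confines its spectrum. The same principle underlies Roe's characterization of the sine function [15]. We quantify it with Parseval's identity and then average over the signs.

*1) Fourier Operators:* Let $\boldsymbol\epsilon$ be balanced and attainable in order $n$, and let $q$ be given by Proposition 1. By (14) and Parseval's identity,

$$2\sum_{k\in\Lambda}|\hat q(k)|^2w_{n'}(k)^2\le1\qquad(n'\in\mathcal D).\tag{15}$$

Set $\hat\epsilon(k)=\frac1K\sum_l\epsilon_l\mathrm e^{\mathrm jkx_l}$. Since the pattern is balanced, the mean of $\eta_n$ cancels in the following sum, and

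$$1=\frac1{K\alpha_n}\sum_l\epsilon_l\eta_n(x_l)\le2\sum_{k\in\Lambda}|\hat q(k)|\,w_n(k)\,|\hat\epsilon(k)|.\tag{16}$$

Let $\mathcal T$ consist of $n$ and of one order that attains each of the two extrema in (5), when it exists. Define $P=w_n^2/\sum_{n'\in\mathcal T}w_{n'}^2$. As $|\mathcal T|\le3$, the Cauchy–Schwarz inequality and (15) turn (16) into

$$1\le6\sum_{k\in\Lambda}P(k)|\hat\epsilon(k)|^2.\tag{17}$$

This necessary condition no longer involves $q$.

For a uniformly random balanced pattern, $\mathbb E[\epsilon_l\epsilon_{l'}]=-1/(K-1)$ if $l\ne l'$. Thus, for all complex $z_l$,

$$\mathbb E\Big|\sum_l\epsilon_lz_l\Big|^2=\frac{K\sum_l|z_l|^2-|\sum_lz_l|^2}{K-1}\le\frac{K^2}{K-1}\max_l|z_l|^2.\tag{18}$$

By Markov's inequality, (17) holds with probability at most $6\sum_{k\in\Lambda}P(k)/(K-1)$.

It remains to bound this sum. We have that $P\le1$ on $I_n$. Since $w_{n'}(k)/w_n(k)=(\gamma_{n,n'}/k)^{n'-n}$ for $n<n'$, we also have that

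$$P(k)\le(k/\gamma_n^-)^{2g}\quad(k<\gamma_n^-),\qquad P(k)\le(\gamma_n^+/k)^{2g}\quad(k\ge\gamma_n^+).$$

Split these two ranges into intervals whose endpoints have ratio $\mathrm e^{1/g}$, starting from $\gamma_n^\pm$. Each range contributes at most $\Gamma_g\sum_{i\ge0}\mathrm e^{-2i}<\frac76\Gamma_g$. This proves (7).

It follows that $K_n\le1+12|\Lambda\cap I_n|+28\Gamma_g$. The bands are disjoint and $|\Lambda|\le M$, which gives (8).

Suppose now that the atoms are only within $1/\Omega$ of the $x_l$. The trigonometric polynomial that represents $\eta_n$ has zero derivative at each atom, and its second derivative is bounded by $\Omega^2\alpha_n$ by Bernstein's inequality. Its value at $x_l$, multiplied by $\epsilon_l$, is thus at least $\alpha_n/2$. The right-hand side of (16) is then at least $1/2$, which costs a factor $4$ in (7).

*2) Point Samples:* Relations (14) and (15) remain valid. The sequence $\hat q$ is now $M$-periodic, with $\hat q(0)=0$. For $n\ge2$, the function $\eta_n$ is continuous and its Fourier series converges absolutely. Grouping the frequencies modulo $M$ gives, on the window,

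$$\eta_n(x)=\hat\eta_n(0)+\sum_{\substack{-M/2<k\le M/2\\k\ne0}}\hat q(k)|k|^{-n}h_k(x),\qquad h_k(x)=\sum_{i\in\mathbb Z}\frac{|k|^n\,\mathrm e^{\mathrm j(k+iM)x}}{(-\mathrm j(k+iM))^n}.$$

We have that $h_{-k}=\overline{h_k}$ and

$$|h_k(x)|\le\sum_{i\in\mathbb Z}\frac{k^2}{(k+iM)^2}=\frac{(\pi k/M)^2}{\sin^2(\pi k/M)}\le\frac{\pi^2}4.$$

The first part applies with $\hat\epsilon(k)=\frac1K\sum_l\epsilon_lh_k(x_l)$. By (18), the bounds are multiplied by $\pi^4/16<7$. ∎

### C. Proof of Theorem 2

We follow the scheme of [9], in which a certificate is built by interpolating values and derivatives with localized kernels; see [16] for general parameter spaces. The additional step here is to treat the order of the derivative as a second continuous variable. The weights (10) supply the curvature in that direction.

Throughout, $\theta\le1/48$ and $A\ge\pi N$, so that $B\ge N\theta^{-2}$. The letter $C$ and the symbol $O(\cdot)$ involve absolute constants, whereas $C_*$ may depend on $N$ and $\theta$. The value of $\theta$ will be restricted by absolute constants only, and $A$ is then chosen in terms of $N$ and $\theta$. We write $d(x)=\operatorname{dist}(x,2\pi\mathbb Z)$. By (12), $d(x_l-x_{l'})\ge\Delta$ for $l\ne l'$.

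*1) The Weights:* The set $\bigcup_{n\in\mathcal D}[n,n+g]$ has measure $g(1+\max_nu_n)$ and is covered by $J$ intervals of length $2g$. Hence $0\le u_n\le2J\le2g$, and

$$\frac{gB}\theta\le\Omega_n\le\mathrm e^2\frac{gB}\theta,\qquad|\Omega_n-\Omega_{n'}|\le\frac{\mathrm e^2B}\theta|u_n-u_{n'}|.\tag{19}$$

Once $\theta$ is fixed, this proves (11).

*Lemma 1:* For $n,n'\in\mathcal D$, let $t=|n'-n|/g$ and $E(n',n)=\log(\alpha_{n'}\Omega_n^{n'-n}/\alpha_n)$. Then

$$|u_{n'}-u_n|\le t,\qquad E(n',n)\ge\tfrac14\min(t,t^2)\ge\tfrac14(t-1).$$

*Proof:* List the orders from $n$ to $n'$ monotonically as $r_0=n,r_1,\dots,r_L=n'$. Put $t_i=|r_i-n|/g$ and $v_i=|u_{r_i}-u_n|$. By (9) and the subadditivity of $\min(1,\cdot)$, we have that $\min(1,t_i)\le v_i\le t_i$. By (10),

$$E(n',n)=\sum_{i=1}^L(t_i-t_{i-1})\frac{v_{i-1}+v_i}2\ge\frac12\int_0^t\min(1,v)\,\mathrm dv\ge\frac14\min(t,t^2).\qquad∎$$

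*2) The Kernels:* Fix an even, nonnegative, infinitely smooth function $\varphi$ with support in $[-1,1]$ and unit integral. Let $\mu=\int z^2\varphi(z)\,\mathrm dz$ and $\Phi(\xi)=\int\varphi(z)\mathrm e^{\mathrm jz\xi}\,\mathrm dz$. Then

$$0<\Phi(\xi)\le1-\mu\xi^2/3\quad(|\xi|\le1),\qquad\sup_{|\xi|\ge1}|\Phi(\xi)|<1.\tag{20}$$

For $n\in\mathcal D$ and $r\in\{0,1\}$, define

$$\Psi_{n,r}(\xi,\tau)=\frac1B\sum_{k\in\Lambda_0}z_k^r\,\varphi(z_k)\,\mathrm e^{\mathrm jz_k\xi}\Big(\frac k{\Omega_n}\Big)^{-g\tau},\qquad z_k=\frac{k-\Omega_n}B.$$

Let $\theta_n=gB/\Omega_n\in[\mathrm e^{-2}\theta,\theta]$ and $\ell_n(z)=(g/\theta_n)\log(1+\theta_nz/g)$. On $[-1,1]$, we have that $\ell_n(z)=z+O(\theta)$ and $|\ell_n|,|\ell_n'|,|\ell_n''|\le2$. Poisson's summation formula gives

$$\Psi_{n,r}(\xi,\tau)=\sum_{i\in\mathbb Z}\mathrm e^{2\pi\mathrm j i\Omega_n}\,\Phi_{n,r}(\xi+2\pi Bi,\tau),\qquad\Phi_{n,r}(\xi,\tau)=\int z^r\varphi(z)\,\mathrm e^{\mathrm jz\xi-\theta_n\tau\ell_n(z)}\,\mathrm dz.$$

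Let $\partial$ be any partial derivative in $(\xi,\tau)$ of order $0$, $1$, or $2$. Two integrations by parts show that $|\partial\Phi_{n,r}|\le C\mathrm e^{3\theta|\tau|}(1+|\xi|)^{-2}$. Since $B^{-2}\le\theta^4$, it follows that

$$|(\partial\Psi_{n,r})(Bx,\tau)|\le C\mathrm e^{3\theta|\tau|}(1+Bd(x))^{-2}\qquad(x\in\mathbb R),\tag{21}$$

$$|\partial(\Psi_{n,r}-\Phi_{n,r})(\xi,\tau)|\le C\theta^4\mathrm e^{3\theta|\tau|}\qquad(|\xi|\le\pi B).\tag{22}$$

*3) The Certificate:*

*Lemma 2:* Let the knots satisfy (12), and let $\sigma_1,\dots,\sigma_K$ be complex numbers of modulus one. There is a function $F(x,\beta)=\sum_{k\in\Lambda_0}F_kk^{-\beta}\mathrm e^{\mathrm jkx}$ such that

- $F(0,n)=0$ for $n=1,\dots,N$;
- $F(x_l,n_l)=\sigma_l\alpha_{n_l}$ for all $l$;
- $|F(x,n)|<\alpha_n$ at all other points of $[0,2\pi]\times\mathcal D$.

*Proof:* If $K=0$, take $F=0$. Otherwise, for complex coefficients $b_l,c_l$, let $S=\max_l\max(|b_l|,|c_l|)$ and $V_l=b_l\Psi_{n_l,0}+c_l\Psi_{n_l,1}$. The function

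$$G(x,\beta)=\sum_l\sigma_l\alpha_{n_l}\Omega_{n_l}^{n_l-\beta}\,\mathrm e^{\mathrm j\Omega_{n_l}(x-x_l)}\,V_l\Big(B(x-x_l),\frac{\beta-n_l}g\Big)$$

is of the required form. We take $F=G+H$, where $H$ is a boundary correction. We study $F$ near each knot through

$$U_l(\xi,\tau)=\frac{\overline{\sigma_l}}{\alpha_{n_l}}\,\Omega_{n_l}^{g\tau}\,\mathrm e^{-\mathrm j\Omega_{n_l}\xi/B}\,F\Big(x_l+\frac\xi B,\,n_l+g\tau\Big)$$

on the rectangle $\Pi=[-1,1]\times[-\frac18,\frac18]$. The $l$th term of $G$ contributes exactly $V_l$ to $U_l$. For $n\in\mathcal D$, $\xi=B(x-x_l)$, and $\tau=(n-n_l)/g$, we have that

$$|F(x,n)|/\alpha_n=\mathrm e^{-E(n,n_l)}|U_l(\xi,\tau)|.\tag{23}$$

*Boundary correction.* Let $k_i=\lceil\Omega_N\rceil+(i-1)\lfloor B/N\rfloor\in\Lambda_0$ for $i=1,\dots,N$. Set $H(x,\beta)=\sum_iH_ik_i^{-\beta}\mathrm e^{\mathrm jk_ix}$, where

$$\sum_{i=1}^NH_i\,(B/k_i)^n=-B^nG(0,n),\qquad n=1,\dots,N.$$

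This enforces the first property. The numbers $k_i/B$ lie in $[1,C_*]$ and are at least $1/(2N)$ apart. This Vandermonde system therefore has an inverse of norm at most $C_*$, and $H$ depends linearly on $(b_l,c_l)_l$.

By (10) and (19), the numbers $\Omega_n/B$ and $\alpha_nB^n$ also lie in $[1,C_*]$. Hence, (21) and (12) give

$$\sum_i|H_i|\le C_*S\sum_l(Bd(x_l))^{-2}\le C_*S/A.$$

For the same reason, $|H(x,n)|/\alpha_n$ for $n\in\mathcal D$ and the $C^2(\Pi)$ norm of the contribution of $H$ to $U_l$ are at most $C_*\sum_i|H_i|$. We choose $A$ so large that both are at most $\theta^2S$.

*Interaction between knots.* Let $l'\ne l$, $n=n_l$, $n'=n_{l'}$, and $t=|n-n'|/g$. Up to a constant of modulus one, the $l'$th term of $G$ contributes to $U_l$ the function

$$\mathrm e^{-E(n,n')}\,\mathrm e^{(u_n-u_{n'})\tau}\,\mathrm e^{\mathrm j(\Omega_{n'}-\Omega_n)\xi/B}\,V_{l'}\Big(\xi+B(x_l-x_{l'}),\ \tau+\frac{n-n'}g\Big).$$

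By Lemma 1, (19), and (21), its $C^2(\Pi)$ norm is at most

$$\frac{CS\,(1+t/\theta)^2\,\mathrm e^{-t/4+t/8+3\theta t}}{(Bd(x_l-x_{l'}))^2}\le\frac{CS\,\theta^{-2}}{(Bd(x_l-x_{l'}))^2}.$$

The separation gives $\sum_{l'\ne l}(Bd(x_l-x_{l'}))^{-2}\le C(B\Delta)^{-2}=C\theta^4$. Together with the bound on $H$, this yields

$$\|U_l-V_l\|_{C^2(\Pi)}\le C\theta^2S.\tag{24}$$

*Interpolation.* At the origin, the triple $(\Phi_{n,r},\ \partial_\xi\Phi_{n,r},\ \theta_n^{-1}\partial_\tau\Phi_{n,r})$ equals $(1,0,O(\theta))$ for $r=0$ and $(0,\mathrm j\mu,-\mu+O(\theta))$ for $r=1$. Consider the real-linear map of $\mathbb C^{2K}$ given by

$$(b_l,c_l)_l\mapsto\Big(U_l(0,0),\ -\frac{\theta_{n_l}^{-1}\operatorname{Re}\partial_\tau U_l(0,0)+\mathrm j\operatorname{Re}\partial_\xi U_l(0,0)}\mu\Big)_l.$$

By (22) and (24), it differs from the identity by $O(\theta)$ in the operator norm induced by the maximum norm. For small $\theta$, there are thus coefficients $b_l=1+O(\theta)$ and $c_l=O(\theta)$ such that

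$$U_l(0,0)=1,\qquad\operatorname{Re}\nabla U_l(0,0)=\mathbf 0\qquad\text{for all }l.\tag{25}$$

This gives the second property.

To prove the third, fix $x$ and $n\in\mathcal D$, and let $x_l$ be a knot that is nearest to $x$ modulo $2\pi$. By periodicity, we may assume that $|x-x_l|\le\pi$. Define $\xi$ and $\tau$ as in (23).

*Case $(\xi,\tau)\in\Pi$.* By (22) and (24), $U_l$ is within $C\theta$ of $\Phi(\xi)$ in $C^2(\Pi)$. The function $|U_l|^2-\Phi^2$ therefore has second derivatives of size $O(\theta)$. By (25), it vanishes at the origin together with its gradient. Taylor's formula and (20) give

$$|U_l(\xi,\tau)|^2\le1-\mu\xi^2/3+C\theta(\xi^2+\tau^2).$$

Lemma 1 gives $2E(n,n_l)\ge\tau^2/2$. For small $\theta$, (23) then yields

$$|F(x,n)|^2/\alpha_n^2\le\exp(-\mu\xi^2/6-\tau^2/4),$$

which is less than one unless $(x,n)=(x_l,n_l)$.

*Case $(\xi,\tau)\notin\Pi$.* The other knots are $\Delta$-separated and at distance at least $\Delta/2$ from $x$ modulo $2\pi$. By (21) and Lemma 1, they contribute at most $C\theta^4$ to $|F(x,n)|/\alpha_n$, and $H$ contributes at most $C\theta^2$. By (22) and the definition of $\Phi_{n_l,r}$,

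$$|V_l(\xi,\tau)-\Phi(\xi)|\le C\theta(1+|\tau|)\,\mathrm e^{3\theta|\tau|}.$$

Since $E(n,n_l)\ge(|\tau|-1)/4$, we obtain

$$\frac{|F(x,n)|}{\alpha_n}\le\mathrm e^{-E(n,n_l)}|\Phi(\xi)|+C\theta\le\max\Big(\mathrm e^{-1/256},\ \sup_{|\xi'|\ge1}|\Phi(\xi')|\Big)+C\theta.$$

The last step uses $E\ge0$, and $E\ge1/256$ when $|\tau|>1/8$. By (20), the right-hand side is less than one for small $\theta$. We now fix $\theta$. ∎

*4) Exact Recovery:* Given signs $\epsilon_l$, apply Lemma 2 with $\sigma_l=\mathrm j^{-n_l}\epsilon_l$. For $0\le n\le N$, let $\eta_n(x)=\operatorname{Re}(\mathrm j^nF(x,n))$ on $[0,2\pi]$, and let $\eta_n=0$ elsewhere.

For $n\ge1$, the function $\eta_n$ vanishes at both ends of the window, so that $-\mathrm D\eta_n=\eta_{n-1}$ on $\mathbb R$. Moreover, $q=\eta_0$ belongs to $\operatorname{span}\{\nu_m\}$. For any $\mathbf f$ with $\boldsymbol\nu(\sum_nf_n)=\boldsymbol\nu(s)$, integration by parts thus gives

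$$\sum_{n\in\mathcal D}\int\eta_n\,\mathrm d(\mathrm D^nf_n)=\langle q,s\rangle=\sum_l\epsilon_l\alpha_{n_l}a_l.\tag{26}$$

First take $\epsilon_l=\operatorname{sgn}a_l$. The right-hand side of (26) is $\mathcal R(\mathbf s)$, and the left-hand side is at most $\mathcal R(\mathbf f)$. Hence, $\mathbf s$ is a solution. If $\mathbf f$ is another one, the strict inequality in Lemma 2 forces $\mathrm D^nf_n=\sum_{l:\,n_l=n}a_l'\delta(\cdot-x_l)$ for some $a'_l$.

Next, choose $\epsilon_l$ such that $\epsilon_l(a_l'-a_l)=|a_l'-a_l|$. Then (26) reads $\sum_l\alpha_{n_l}|a_l'-a_l|=0$, so that the innovations agree.

The difference $p=\sum_nf_n-s$ is therefore a polynomial of degree less than $N$ with $\boldsymbol\nu(p)=\mathbf 0$. For $k\in\Lambda_0$,

$$0=\int_0^{2\pi}p(x)\,\mathrm e^{-\mathrm jkx}\,\mathrm dx=-\sum_{i=1}^N\frac{p^{(i-1)}(2\pi)-p^{(i-1)}(0)}{(\mathrm jk)^i}.$$

As $|\Lambda_0|\ge N$, all the numerators vanish. Thus, $p$ is periodic, hence constant. Its mean is zero, so that $p=0$. ∎

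### D. Proof of Theorem 3

For the first item, take a set $\mathcal A$ that attains (2), divide (8) by $|\mathcal A|$, and use (6) with $g=\operatorname{gap}(\mathcal A)$. For a singleton, let $g\to\infty$.

For the second item, note that $\kappa\le M\le3\Omega$. The integers $J_0=\lceil2M/\kappa\rceil$ and $g_0=\lceil6\Omega/\kappa\rceil$ thus satisfy

$$J_0\le g_0,\qquad J_0\le3M/\kappa,\qquad g_0\le9\Omega/\kappa.$$

Cover $\mathcal D$ from left to right by closed intervals of length $g_0$, each one starting at the lowest order that is not yet covered. Their left endpoints form a set $\mathcal A\subset\mathcal D$ with $\operatorname{gap}(\mathcal A)>g_0$. If $|\mathcal A|\ge J_0$, then (2) would give $\kappa\le\kappa/2+\kappa/6$. Hence, $J_0$ intervals suffice.

Set $J=\min(J_0,N)$ and $g=\min(g_0,N)$. These values are admissible in Section IV-A, because one interval of length $N$ covers $\mathcal D$. With $\Delta=9C_0/\kappa$, the assumption $\kappa\ge\kappa_0(N)$ means that $A\Delta\le\pi/2$. Theorem 2 applies, and (11) gives $2|\Lambda_0|+1\le M$ and $\max\Lambda_0\le\Omega$. If $M=2\Omega+1$, the low-pass operator contains the required measurements.

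Finally, $[\pi/2,3\pi/2]$ contains an even number $K\ge\lfloor\pi/\Delta\rfloor\ge\pi/(2\Delta)$ of points with spacing $\Delta$. By Theorem 2, every pattern on these points is attainable in every order. Therefore, $K_n\ge\pi\kappa/(18C_0)$ for all $n\in\mathcal D$. ∎
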